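\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The price of ignorance by counting:\\
A short proof of the delay bounds for lossless source-coding with
side-information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chang and Sahai studied lossless coding of a finite-alphabet iid source
at a fixed rate and a fixed end-to-end delay, with side-information at
the decoder. They determined the error exponent when the encoder also
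knows the side-information, and bounded it from above when the encoder
is ignorant of it. This paper gives short proofs of both theorems, for
every joint distribution.

The bound for ignorant encoders rests on one observation: two source
sequences with the same encoding cannot both be decoded reliably at the
first position where they differ. Counting and a change of measure
finish the proof, without feed-forward decoders, Fano's inequality or
types. The converse for informed encoders turns out to be a special case
of this bound, and a Chernoff bound supplies the matching achievability.
\end{abstract}

\section{Introduction}

Classical information theory suggests that an encoder loses little by
not knowing what the decoder sees. Feedback leaves the capacity of a
memoryless channel unchanged \cite{Shannon}, and a source can be
compressed to its conditional entropy without knowledge of the decoder's
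side-information \cite{SW}. At rates near the conditional entropy, even
the block error exponent is unaffected \cite{Gallager,CK}. Johnson
{\em et al.} \cite{Johnson} drew the consequence that encrypted data can
be compressed by someone who does not hold the key.

The picture changes when symbols arrive one at a time and each has its
own deadline. Sahai \cite{Sahai} showed that feedback can then improve
the error exponent of a channel. Chang and Sahai \cite{CS} proved the
source-coding counterpart, which they called the price of ignorance (see
also \cite{Chang}). Their result has two halves. With an informed
encoder, the exponent with delay equals an ``uncertainty-focusing
bound.'' With an ignorant encoder, it obeys an upper bound that can be
far smaller.

The second half is the harder one. Its proof in \cite{CS} adapts a
method of Pinsker \cite{Pinsker,Sahai} and takes seven lemmas. The
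decoder is replaced by an optimal one to which past source symbols are
fed forward, and this is put into two equivalent forms. A
data-processing argument bounds the entropy of its error sequence.
Fano's inequality then yields many unreliable positions, one of which is
chosen away from the ends of the block. Strong typicality transfers the
error at that position to the true source. Later converses for streaming
problems also use feed-forward decoders \cite{ZTM,LTK}. In particular,
\cite{ZTM} treats block errors by the information-spectrum method but
returns to feed-forward decoding for symbol errors. We know of no
earlier proof of the bound by another route.

Here the decoder is left as it is. We average its error at position $j$
over the side-information before $j$. Two source sequences that have the
same encoding and first differ at $j$ then look identical to the
decoder, so their error probabilities at $j$ add up to at least one.
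Hence there are no more reliably decoded sequences than there are bit
strings. A change of measure, summed over all positions, turns this
count into the bound, and no position has to be selected. The first half
of the result also becomes shorter. Its converse follows by regarding
the side-information as part of the source. Its achievability needs
neither Cram\'er's theorem nor the saddle-point argument of \cite{CS}.

Several ingredients are borrowed. The insight that past side-information
is irrelevant once the past source is fixed belongs to
\cite[Lemma~2]{CS}, following \cite{Pinsker,Sahai}, and the auxiliary
distribution in the change of measure is also that of \cite{CS}. Sorting
sequences by their first difference is standard for tree codes and is
used for achievability in \cite{CDS}. The two-sequence comparison is the
simplest case of Le Cam's two-point method \cite{LeCam}, and the passage
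from a count to a probability is that of the information-spectrum
converse \cite[Ch.~7]{Han}. The code for informed encoders is the one in
\cite{CS}, and the analysis of buffers by exponential moments goes back
to \cite{Jelinek,Humblet}. The contribution of this paper is to replace
the feed-forward argument by Lemma~\ref{lem:count} and to obtain both
converses from it.

Section~\ref{sec:setup} sets up the problem and states the results, and
Section~\ref{sec:example} illustrates them. Section~\ref{sec:informed}
treats informed encoders. Section~\ref{sec:ignorant}, which can be read
directly after Section~\ref{sec:setup}, contains the counting proof. The
appendices derive the parametric form of the exponent and specialize the
bound to symmetric sources.

\section{Notation, problem setup and main results}\label{sec:setup}

The pairs $(X_i,Y_i)$, $i\ge1$, are iid with distribution $p$ on a
finite set $\cX\times\cY$. The source symbol $X_i$ and the
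side-information $Y_i$ appear at time $i$. We write $\log$ for the
logarithm to base $2$. For a distribution $q$ on $\cX\times\cY$, put
\[
 H_q=H(q_{X|Y}),\qquad D_q=D(q_{XY}\|p_{XY}),\qquad d_q=D(q_X\|p_X),
\]
so that $0\le d_q\le D_q$. In all optimizations, $q$ ranges over the
compact set of distributions that vanish wherever $p$ does; every other
$q$ has $D_q=\infty$. An infimum or minimum over the empty set is
$\infty$. The largest value of $H_q$ on this set is $\log M$, where
\[
 M=\max_y|\{x:p(x,y)>0\}|.
\]
Conditional distributions given a letter of probability zero are chosen
arbitrarily.

\begin{definition}
An encoder of rate $R>0$ has emitted $\lfloor tR\rfloor$ bits by each
integer time $t$. It is {\em ignorant} if these bits are functions of
$X_1^t$, and {\em informed} if they are functions of $(X_1^t,Y_1^t)$. A
decoder of delay $\Delta$ computes each estimate $\hat X_j$ from
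$Y_1^{j+\Delta}$ and the bits emitted by time $j+\Delta$. Both may also
use common randomness that is independent of the pairs $(X_i,Y_i)$.
\end{definition}

\begin{definition}
Let $P_e(\Delta)=\sup_j\Pr(\hat X_j\ne X_j)$. A family of rate-$R$
codes, one for each delay, achieves the exponent $E$ if
\[
 \liminf_{\Delta\to\infty}-\frac1\Delta\log P_e(\Delta)\ge E.
\]
The supremum of achievable exponents is $E_{ei}(R)$ for informed
encoders and $E_{si}(R)$ for ignorant ones.
\end{definition}

This is the criterion of \cite[Definition~3]{CS}, written as a limit.

\subsection{Review of block-coding quantities and standard facts}

The block exponent for an informed encoder and Gallager's function are
\cite{Gallager,CK}
\[
 E_b(R)=\min_{q:\,H_q\ge R}D_q,\qquad
 E_0(\rho)=\log\sum_y\Big(\sum_x p(x,y)^{\frac1{1+\rho}}\Big)^{1+\rho}.
\]
The first is written $E^u_{si,b}$ in \cite{CS}. Only these definitions
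are needed, and no block-coding theorem is invoked. The proofs use two
textbook facts.

\begin{itemize}
\item {\em Hoeffding's inequality} \cite{Hoeffding}. A sum of $n$
independent random variables with values in $[-c,c]$ exceeds its mean by
more than $n\epsilon$ with probability at most
$e^{-n\epsilon^2/(2c^2)}$.

\item {\em Type counting} \cite{CK}, used only for achievability. Let
$K=|\cX||\cY|$. Pairs of sequences of length $N$ have at most $(N+1)^K$
joint types. The joint type $q$ occurs with probability at most
$2^{-ND_q}$. At most $2^{NH_q}$ sequences $x_1^N$ have joint type $q$
with a given $y_1^N$.
\end{itemize}

\subsection{Main results}

The following are Theorems 2 and 3 of \cite{CS}.

\begin{theorem}[Informed encoder]\label{thm:ei}
For every $R>H_p$,
\begin{equation}\label{eq:focus}
 E_{ei}(R)=\inf_{\alpha>0}\frac1\alpha E_b\big((1+\alpha)R\big).
\end{equation}
For $0<R<H_p$, $E_{ei}(R)=0$. Moreover:
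\begin{enumerate}
\item[(a)] If $H_p<R<\log M$, exactly one $\rho>0$ satisfies
$R=E_0(\rho)/\rho$, and $E_{ei}(R)=E_0(\rho)$. If $R>H_p$ and
$R\ge\log M$, then $E_{ei}(R)=\infty$.

\item[(b)] If $E_0''(0)>0$, then $E_{ei}(R)$ tends to zero as
$R\downarrow H_p$, with slope $2H_p/E_0''(0)>0$. If $E_0''(0)=0$, then
$E_{ei}(R)=\infty$ for every $R>H_p$.

\item[(c)] For each $N$ there is an encoder, depending only on $N$, $R$
and the alphabets, that consists of a fixed-to-variable code of
block-length $N$ and an unbounded first-in first-out (FIFO) queue, with
the following property. If $R>H_p$, $0<E<E_{ei}(R)$ and
$N\ge N_0(p,R,E)$, then
\[
 P_e(\Delta)\le2^{-E(\Delta-2N)}\quad\text{for every }\Delta.
\]
The decoder does not depend on $p$ either.
\end{enumerate}
\end{theorem}

\begin{theorem}[Ignorant encoder]\label{thm:si}
For every $R>0$,
\begin{equation}\label{eq:si}
 E_{si}(R)\le\min\Bigg\{
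 \inf_{\substack{q,\ \alpha\ge1:\\ H_q>(1+\alpha)R}}\frac{D_q}{\alpha},\quad
 \inf_{\substack{q,\ 0<\alpha\le1:\\ H_q>(1+\alpha)R}}
 \Big(\frac{1-\alpha}{\alpha}\,d_q+D_q\Big)\Bigg\}.
\end{equation}
\end{theorem}

The statement in \cite{CS} also lists $\alpha=0$, where the expression
must be read as a limit. This does not change the infimum, since a $q$
with $H_q>R$ is admissible for all small $\alpha>0$.

\begin{corollary}\label{cor:sym}
Let $\cX=\cY$ be a finite abelian group and $X=Y\oplus S$, where $Y$ is
uniform and $S\sim p_S$ is independent of $Y$. For every positive
$R\ne\log M$,
\[
 E_{si}(R)\le E_b(R)=\min_{q_S:\,H(q_S)\ge R}D(q_S\|p_S).
\]
\end{corollary}

This is Corollary 1 of \cite{CS} with one rate excluded. When $p_S$ has
full support, that rate lies outside the range $H_p<R<\log|\cX|$
considered there. Otherwise the inequality can fail at that rate, as
Appendix~\ref{app:sym} shows.

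\section{Application and numeric example}\label{sec:example}

In the setting of \cite{Johnson}, $S$ is a plaintext, $Y$ is a one-time
pad and $X=Y\oplus S$ is the ciphertext. The compressor is informed if
it holds the key and ignorant if it does not.

Take a binary plaintext with $p_S=(0.9,0.1)$ and let
$R=\log1.6\approx0.678$. Then $E_0(1)=2\log(\sqrt{0.9}+\sqrt{0.1})=R$,
so Theorem~\ref{thm:ei} gives $E_{ei}(R)=\log1.6$. The distribution
$q_S=(0.8,0.2)$ has entropy about $0.722>R$, so Corollary~\ref{cor:sym}
gives $E_{si}(R)\le D(q_S\|p_S)<0.065$. As the target error probability
tends to zero, a compressor without the key therefore needs more than
ten times the delay.

\section{Encoders that know the side-information}\label{sec:informed}

This section proves (\ref{eq:focus}) and part (c) of
Theorem~\ref{thm:ei}. Parts (a) and (b) are calculations with $E_0$ and
appear in Appendix~\ref{app:param}. Define
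\begin{equation}\label{eq:rhostar}
 \rho^*=\inf_{q:\,H_q>R}\frac{D_q}{H_q-R}\in[0,\infty].
\end{equation}
The right side of (\ref{eq:focus}) is the infimum of $D_q/\alpha$ over
all $q$ and $0<\alpha\le(H_q-R)/R$. Taking the largest $\alpha$ for each
$q$ shows that it equals $R\rho^*$.

\subsection{Achievability}

Cut the source into blocks of length $N$. Encode a block by a $1$,
followed by its joint type $q$ with the side-information, followed by
its index among the sequences of that joint type. Given the
side-information, this is a prefix code with lengths
$\ell\le NH_q+K\log(N+1)+3$. Codeword $k$ joins the queue at time $kN$,
and the encoder sends $0$'s while the queue is empty. The decoder
recovers a block as soon as its whole codeword has been sent.

Let $R>H_p$ and $0<\rho<\rho^*$. Then
\begin{equation}\label{eq:gamma}
 \gamma(\rho):=\max_q\big\{\rho(H_q-R)-D_q\big\}<0 .
\end{equation}
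Indeed, the maximum is attained by compactness. The expression in braces
is negative when $H_q>R$, by (\ref{eq:rhostar}). It is also negative
when $H_q\le R$, because either $D_q>0$, or $q=p$ and $H_q<R$. Summing
over types gives, for all large $N$,
\begin{equation}\label{eq:moment}
 \Ex\,2^{\rho(\ell-NR)}\le 8^\rho(N+1)^{K(1+\rho)}\,2^{N\gamma(\rho)}\le\tfrac12 .
\end{equation}

Assume $\Delta>2N$, since the bound in (c) is trivial otherwise. If a
symbol of block $k$ is decoded wrongly, then codeword $k$ has not been
completely sent by time $T=(k-1)N+\Delta$. Among the first $k$
codewords, let number $k-m+1$ be the last to find the queue empty. It
arrived at time $s=(k-m+1)N$. From $s$ to $T$ the encoder sent only bits
of codewords $k-m+1,\dots,k$, and at least one of their bits remains.
Thus
\[
 \ell_{k-m+1}+\dots+\ell_k\ \ge\ \lfloor TR\rfloor-\lfloor sR\rfloor+1
 \ >\ mNR+(\Delta-2N)R .
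\]
The lengths are iid. A union bound over $m$, Markov's inequality and
(\ref{eq:moment}) give
\[
 P_e(\Delta)\le\sum_{m\ge1}2^{-m}\,2^{-\rho R(\Delta-2N)}=2^{-\rho R(\Delta-2N)} .
\]
This is the bound in (c) for every positive $E=\rho R<R\rho^*$. The
choice $N=\lceil\sqrt\Delta\,\rceil$ gives one family of codes that
achieves $R\rho^*$ itself. \hfill$\blacksquare$

\subsection{Converse}

An informed encoder for $X$ is an ignorant encoder for the source
$X'=(X,Y)$ with side-information $Y$. The estimate $(\hat X_j,Y_j)$ of
$X'_j$ is wrong exactly when $\hat X_j$ is. So we may apply
Theorem~\ref{thm:si}, whose proof uses nothing from this section, to the
pair $(X',Y)$.

Given $q$ with $H_q>R$, let $q'$ be the distribution of $((X,Y),Y)$
under $q$. For the new source, $H_{q'}=H_q$ and $d_{q'}=D_{q'}=D_q$.
Both expressions in (\ref{eq:si}) therefore reduce to $D_q/\alpha$.
Letting $\alpha$ increase to $(H_q-R)/R$ and taking the infimum over $q$
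gives $E_{ei}(R)\le R\rho^*$ for every $R>0$. If $R<H_p$, the choice
$q=p$ shows that $\rho^*=0$. \hfill$\blacksquare$

\section{Encoders that do not know the side-information}\label{sec:ignorant}

This section proves Theorem~\ref{thm:si}. Fix $q$, $\alpha>0$ and
$\epsilon>0$ such that
\begin{equation}\label{eq:gap}
 H_q-\epsilon>(1+\alpha)R .
\end{equation}
Consider any code with delay $\Delta$ and an ignorant encoder. Put
$n=\lceil\Delta/\alpha\rceil$, $\bX=X_1^n$ and $\bY=Y_1^n$. A subscript
$p$ or $q$ on $\Pr$ or $\Ex$ means that these $n$ pairs are iid with
that distribution.

\subsection{Counting the reliably decoded sequences}

The pairs after time $n$ and the common randomness are independent of
$(\bX,\bY)$. By averaging, we can fix their values so that the first $n$
symbol error probabilities still sum to at most $nP_e(\Delta)$. The bits
sent by time $n+\Delta$ are then a function $b(\bX)$ with at most
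$2^{(n+\Delta)R}\le2^{n(1+\alpha)R}$ values. For $j\le n$ the estimate
has the form
\[
 \hat X_j=g_j\big(b(\bX),Y_1^{j-1},Y_{W_j}\big),\qquad
 W_j=\{j,\dots,\min(j+\Delta,n)\}.
\]
Average its error over the side-information before the window $W_j$:
\begin{equation}\label{eq:ej}
 e_j(\bx,\by)=\Pr\Big(g_j\big(b(\bx),Z_1^{j-1},y_{W_j}\big)\ne x_j\Big),
 \qquad Z_i\sim p_{Y|X}(\cdot|x_i)\text{ independent}.
\end{equation}
Under $p$, this is the conditional error probability given $\bX=\bx$ and
$Y_{W_j}=y_{W_j}$. Hence
\begin{equation}\label{eq:sum}
 \sum_{j=1}^n\Ex_p\,e_j(\bX,\bY)\le nP_e(\Delta).
\end{equation}

\begin{lemma}\label{lem:count}
For every $\by$, the set
$G(\by)=\{\bx:\sum_{j=1}^n e_j(\bx,\by)<\frac12\}$ has at most
$2^{n(1+\alpha)R}$ elements.
\end{lemma}

\noindent{\em Proof:} Otherwise two distinct sequences
$\bx,\bx'\in G(\by)$ have $b(\bx)=b(\bx')$. Let $j$ be the first
position where they differ. Since they agree before $j$, the random
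letter $g_j(\cdots)$ in (\ref{eq:ej}) has the same distribution for
both. It cannot equal both $x_j$ and $x'_j$, so
$e_j(\bx,\by)+e_j(\bx',\by)\ge1$. But each term is less than $\frac12$.
\hfill$\square$

\subsection{Changing the measure}

The function $e_j$ depends only on $(\bX,Y_{W_j})$, whose log-likelihood
ratio between $q$ and $p$ is
\[
 L_j=\sum_{i\in W_j}\log\frac{q(X_i,Y_i)}{p(X_i,Y_i)}
    +\sum_{i\le n,\ i\notin W_j}\log\frac{q_X(X_i)}{p_X(X_i)} .
\]
Dropping the outcomes that are impossible under $q$ gives
\begin{equation}\label{eq:com}
 \Ex_p\,e_j\ge\Ex_q\big[2^{-L_j}e_j\big].
\end{equation}
Since $D_q\ge d_q$, for $1\le j\le n$ we have
\[
 \Ex_qL_j=nd_q+|W_j|(D_q-d_q)\ \le\ \Lambda:=nd_q+\min(n,\Delta+1)(D_q-d_q).
\]
Also put $L_0=\sum_{i=1}^n\log q_{X|Y}(X_i|Y_i)$, which has mean $-nH_q$
under $q$.

Let $A$ be the event that none of $L_0,\dots,L_n$ exceeds its mean under
$q$ by more than $n\epsilon$. Under $q$, each of them is a sum of $n$
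independent terms, bounded in absolute value by a constant $c=c(p,q)>0$.
By Hoeffding's inequality,
\[
 \Pr\nolimits_q(A^c)\le(n+1)e^{-n\epsilon^2/(2c^2)}\to0
 \qquad\text{as }\Delta\to\infty .
\]
Every pair $(\bx,\by)$ in $A$ has
$q(\bx|\by)=2^{L_0}\le2^{-n(H_q-\epsilon)}$. Lemma~\ref{lem:count} and
(\ref{eq:gap}) therefore give
\[
 \Pr\nolimits_q\big(A,\ \bX\in G(\bY)\big)
 \le2^{n(1+\alpha)R}\,2^{-n(H_q-\epsilon)}\to0 .
\]
So for large $\Delta$, with probability at least $\frac12$ under $q$,
the event $A$ occurs and $\sum_je_j\ge\frac12$. Combining (\ref{eq:sum})
and (\ref{eq:com}),
\[
 nP_e(\Delta)\ \ge\ \Ex_q\sum_{j=1}^n2^{-L_j}e_j\ \ge\ \tfrac14\,2^{-\Lambda-n\epsilon}.
\]
Now $n/\Delta\to1/\alpha$, and $\epsilon$ can be taken arbitrarily
small. Hence every family of codes satisfies
\[
 \limsup_{\Delta\to\infty}-\frac1\Delta\log P_e(\Delta)
 \le\frac{d_q}{\alpha}+\min\Big(\frac1\alpha,1\Big)(D_q-d_q)
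\]
whenever $H_q>(1+\alpha)R$. The right side is $D_q/\alpha$ for
$\alpha\ge1$ and $\frac{1-\alpha}{\alpha}d_q+D_q$ for $\alpha\le1$. This
proves (\ref{eq:si}). \hfill$\blacksquare$

\section{Conclusions}

Both converses of \cite{CS} follow from a single count, and the price of
ignorance can be read from $\Lambda$. To force an error, the proof makes
everything the encoder sees atypical for all $n$ steps, at a cost of
$d_q$ per step. What only the decoder sees has to be atypical for at
most $\Delta+1$ steps, at a further cost of $D_q-d_q$ per step. An
informed encoder sees everything, so the full cost $D_q$ is paid
throughout.

The argument of Section~\ref{sec:ignorant} does not use the causality of
the encoder. It also uses $P_e(\Delta)$ only as a bound on the average
of the first $n$ symbol error probabilities. It does not determine
$E_{si}(R)$ for general sources, and we make no claim that (\ref{eq:si})
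is always tight.

\appendices

\section{Parametric form and slope of $E_{ei}(R)$}\label{app:param}

We first verify the standard variational formula
\begin{equation}\label{eq:var}
 E_0(\rho)=\max_q\{\rho H_q-D_q\},\qquad\rho\ge0 .
\end{equation}
Put $a(y)=\sum_xp(x,y)^{1/(1+\rho)}$. Define a distribution $r$ with the
same support as $p$ by $r(y)=a(y)^{1+\rho}2^{-E_0(\rho)}$ and
$r(x|y)=p(x,y)^{1/(1+\rho)}/a(y)$. On that support,
$p(x,y)=2^{E_0(\rho)}r(y)r(x|y)^{1+\rho}$. Substituting this into $D_q$
gives
\[
 \rho H_q-D_q=E_0(\rho)-D(q_Y\|r_Y)-(1+\rho)D(q_{X|Y}\|r_{X|Y}\,|\,q_Y).
\]
Both divergences are nonnegative and vanish at $q=r$, which proves
(\ref{eq:var}).

Next we expand $E_0$ at zero. With $U=-\ln p(X|Y)$ and expectations
under $p$,
\begin{align*}
 2^{E_0(\rho)}
 &=\Ex\Big[\big(\Ex[e^{\rho U/(1+\rho)}\mid Y]\big)^{1+\rho}\Big]\\
 &=\Ex\exp\Big(\rho\,\Ex[U|Y]+\tfrac12\rho^2\Var(U|Y)+O(\rho^3)\Big)\\
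 &=1+\rho\,\Ex U+\tfrac12\rho^2\,\Ex U^2+O(\rho^3).
\end{align*}
Thus $E_0(0)=0$, $E_0'(0)=H_p$ and $E_0''(0)=\Var(U)/\ln2$.

{\em Part (a).} Let $R>H_p$. By (\ref{eq:var}), the maximum in
(\ref{eq:gamma}) is $\gamma(\rho)=E_0(\rho)-\rho R$ for every
$\rho\ge0$. It is negative on $(0,\rho^*)$ by (\ref{eq:gamma}) and
positive on $(\rho^*,\infty)$ by (\ref{eq:rhostar}). Since $\gamma(0)=0$
and $\gamma'(0)=H_p-R<0$, we have $\rho^*>0$. Also, $\rho^*$ is finite
exactly when some $q$ has $H_q>R$, that is, when $R<\log M$. In that
case continuity makes $\rho^*$ the only positive zero of $\gamma$, and
$E_{ei}(R)=R\rho^*=E_0(\rho^*)$. Otherwise $E_{ei}(R)=R\rho^*=\infty$.

{\em Part (b).} If $\Var(U)>0$, then $H_p>0$ because $U\ge0$. The smooth
function
\[
 R(\rho)=E_0(\rho)/\rho=H_p+\tfrac12E_0''(0)\rho+O(\rho^2)
\]
has positive derivative at zero, so small $\rho>0$ parametrize the rates
just above $H_p$. At the rate $R(\rho)$, the number $\rho$ is a positive
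zero of $\gamma$ and so equals $\rho^*$. Hence
$E_{ei}(R(\rho))=E_0(\rho)=H_p\rho+O(\rho^2)$, and the slope is
$2H_p/E_0''(0)$. If $\Var(U)=0$, then $p(x|y)=2^{-H_p}$ on the support
of $p$. So $\log M=H_p$, and part (a) gives $E_{ei}(R)=\infty$ for all
$R>H_p$. \hfill$\square$

\section{Proof of Corollary~\ref{cor:sym}}\label{app:sym}

Here $M$ is the size of the support of $p_S$. Given $q_S$ on that
support, the distribution $q(x,y)=q_S(x\ominus y)/|\cY|$ has
\[
 d_q=0,\qquad H_q=H(q_S),\qquad D_q=D(q_S\|p_S).
\]
Conversely, for any $q$, the distribution $q_S$ of $X\ominus Y$
satisfies $H(q_S)\ge H_q$ and $D(q_S\|p_S)\le D_q$. These two facts give
the stated formula for $E_b(R)$. The first of them, used in
Theorem~\ref{thm:si} with a small $\alpha$, also gives
\[
 E_{si}(R)\le D(q_S\|p_S)\quad\text{whenever }H(q_S)>R .
\]
Suppose $R<\log M$ and $H(q_S)\ge R$. Mixing $q_S$ with an arbitrarily
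small amount of the uniform distribution on the support of $p_S$ makes
the entropy exceed $R$, by concavity. Continuity of the divergence then
gives $E_{si}(R)\le E_b(R)$. If $R>\log M$, then $E_b(R)=\infty$ and
there is nothing to prove. \hfill$\square$

To see that $R=\log M$ must be excluded, take the group $\mathbb Z_4$
and a nonuniform $S$ with support $\{0,1\}$. At $R=1$ an ignorant
encoder can send the parity of each $X_j$, which together with $Y_j$
determines $X_j$. So $E_{si}(1)=\infty$, whereas $E_b(1)$ is finite.

\end{document}
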